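# LINKS: Sampling Sequential Datasets with Fixed Item-lengths or Supports Takes Worst-case Time $\exp(\tilde\Theta(\sqrt N))$ under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast one can sample from the two null models that Jenkins, Walzer-Goldfeld, and Riondato (2022) introduced for significant sequential pattern mining. Both fix the transaction lengths and the itemset multi-supports. The first also fixes the item-lengths of the transactions, and the second the supports of the itemsets. Let $N$ be the number of item occurrences in the dataset. Under the randomized Exponential Time Hypothesis, every sampler for either model needs worst-case time $2^{\Omega(\sqrt N/\log N)}$, even if its total variation error may approach one. The same time is needed to tell whether a frequent two-item pattern has a $p$-value that is at least $1/2$ or super-polynomially small. We give exact samplers with expected time $2^{O(\sqrt N)}$, or $2^{O(\sqrt{N\log N})}$ for the second model when transaction order is ignored. Under the hypothesis, approximation therefore saves at most logarithmic factors in the worst-case exponent. The lower bound rests on LINKS, a construction that encodes the satisfying assignments of a circuit of size $n$ using $O(n\log n)$ integers of magnitude $O(n\log n)$.

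**Keywords** Exact Sampling, Fine-grained Complexity, Null Models, Sequential Patterns

*Link: one segment in a chain of sausages.*

## 1 Introduction

A sequential pattern can occur often for no better reason than that its items do. Statistical testing filters out such patterns by comparing the observed dataset with random datasets from a *null model*, which retains chosen features of the data. Both the $p$-values and the correction for multiple testing (Westfall and Young 1993) are estimated from many random datasets. The cost of sampling thus decides which null models can be used.

Jenkins et al. (2022) built their SPEck framework around this point, and considered three null models. Null model #1 fixes the transaction lengths and the itemset multi-supports, and they sample from it exactly in linear time. Null model #2 also fixes the item-length of each transaction. Null model #3 instead also fixes the support of each itemset. They proposed a shuffling procedure as an exact sampler for model #2, and a swap chain as an almost uniform sampler for model #3.

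Examples with three transactions show that neither procedure always reaches its whole null set (Sect. 4.2), so one would like to know the best possible replacement. Both models contain number partitioning problems, and NP-hardness is to be expected. But NP-hardness is compatible with time $2^{N^{0.01}}$ as well as $2^N$ on datasets of size $N$. It also leaves room for approximate samplers to be far faster than exact ones. Assuming the randomized Exponential Time Hypothesis (rETH), we determine the worst-case cost up to logarithmic factors in the exponent.

**Contributions** Our results are as follows.

- We present LINKS (Thm. 1), which turns a circuit of size $n$ into a numerical matching problem with the same number of solutions and total size $O(n^2\log^2 n)$. No encoding of this form that determines the solution set can be asymptotically smaller (Prop. 1).
- Under rETH, sampling from null model #2 or #3 needs worst-case time $2^{\Omega(\sqrt N/\log N)}$, even with total variation error close to one. So does a very rough estimate of the $p$-value of one frequent pattern, by any method (Thm. 2). For model #2, transactions of length two suffice.
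- We give exact samplers for every dataset, with expected time $2^{O(\sqrt N)}$ for model #2 and the ordered variant of model #3, and $2^{O(\sqrt{N\log N})}$ for model #3 itself (Thm. 3).
- Under rETH, 3-Partition on numbers of total $N$ needs time $2^{\Omega(\sqrt N/\log N)}$ (Coroll. 1). The best earlier bound in terms of $N$ that we know for such packing problems has exponent $N^{1/2-\delta}$, for every fixed $\delta>0$.

## 2 Related Work

Tonon and Vandin (2019) proposed null model #1 and sampled from it by swapping itemsets. Jenkins et al. (2022) replaced the swaps with one shuffle. Our lower bounds do not concern that model. Abuissa et al. (2023) study null models that disregard the order of transactions. Our results for model #3 cover both conventions.

Fu et al. (2026) prove that the swap chain on binary matrices mixes rapidly for all margins. The ordered variant of model #3 reduces to sampling such matrices when no itemset repeats within a transaction. Our hard datasets for that model rely on repetitions.

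Preti et al. (2024) show that no bounded number of simultaneous rewirings connects all bipartite graphs with given degrees and a given number of butterflies. Their obstruction is unconditional and applies to local Markov chains. Ours is conditional and applies to all algorithms. De Loera and Onn (2006) prove that three-way tables with fixed margins can represent arbitrary bounded integer programs. LINKS is a universality result in the same spirit, where the size of the representation is the main concern.

Numerical matching and 3-Partition are strongly NP-complete (Garey and Johnson 1979). The closest work to our lower bound is by Chen et al. (2018). They turn a formula of size $\nu$ into a packing instance with $O(\nu/\delta)$ numbers of magnitude $O(2^{3/\delta}\nu^{1+\delta})$, which yields the exponents $N^{1/2-\delta}$ mentioned above. Their magnitude bound is $\nu\,2^{\Omega(\sqrt{\log\nu})}$ for every choice of $\delta$, while ours is $O(\nu\log\nu)$. Like them, we pass truth values through layers of paired numbers, and our Lemma 4 uses a smallest-first induction like theirs. The additional idea is to certify a sum of squares one binary digit at a time (Lemma 5), which lets us place the numbers densely. Bringmann et al. (2026) prove a tight bound for bin packing in a different regime, with few bins and exponentially large numbers.

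We also use several classical ideas. Sums of squares exclude unwanted additive relations in the construction of Behrend (1946). Routing networks (Beneš 1964; Waksman 1968) are a standard tool for near-linear reductions (Polishchuk and Spielman 1994). Jerrum et al. (1986) prove hardness of sampling by multiplying the solutions that are hard to find. Our samplers combine dynamic programming over multisets, as in Miller and Harrison (2013), with the orbit sampling method of Dixon and Wilf (1983).

## 3 Preliminaries

An *itemset* is a finite non-empty set of items, and its length is its cardinality. A *transaction* $t=\langle A_1,\dots,A_\ell\rangle$ is a non-empty list of itemsets. It has *length* $|t|=\ell$ and *item-length* $\|t\|=\sum_i|A_i|$. A *dataset* $\mathcal D$ is a list of $|\mathcal D|$ transactions. Its *size* is $N=\sum_t\|t\|$, and we write $m=\sum_t|t|\le N$.

The *multi-support* $\rho_{\mathcal D}(A)$ counts the entries of transactions that equal the itemset $A$. The *support* $\sigma_{\mathcal D}(A)$ counts the transactions with such an entry. A transaction $\langle A_1,\dots,A_\ell\rangle$ *contains* the pattern $S=\langle S_1,\dots,S_j\rangle$ if $S_1\subseteq A_{i_1},\dots,S_j\subseteq A_{i_j}$ for some $i_1<\dots<i_j$. The number of transactions containing $S$ is $\sigma_{\mathcal D}(S)$. We write $[n]=\{1,\dots,n\}$, and $\log$ has base two.

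### 3.1 Null Models and $p$-values

Each null model is the uniform distribution on a *null set* $\mathcal Z$ determined by the observed dataset $\mathcal D$. All datasets in $\mathcal Z$ agree with $\mathcal D$ on the length of each transaction and the multi-support of each itemset. Each of our two models has one more constraint.

- In **null model #2**, they also agree on the item-length of each transaction.
- In **null model #3**, they also agree on the support of each itemset. Datasets that differ by a permutation of equal-length transactions are identified. In the *ordered variant* they are kept distinct.

The $p$-value of a pattern $S$ is $\mathsf p_{\mathcal D}(S)=\Pr[\sigma_{\mathcal D'}(S)\ge\sigma_{\mathcal D}(S)]$, for $\mathcal D'$ uniform in $\mathcal Z$.

### 3.2 Samplers and Running Times

A sampler receives $\mathcal D$, so it always knows one element of $\mathcal Z$. It is an *Exact Uniform Sampler* (EUS) if its output is uniform on $\mathcal Z$. It has *error* $\varepsilon$ if its output is within total variation distance $\varepsilon$ of uniform.

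We use the following form of the randomized Exponential Time Hypothesis. It is equivalent to the usual one by the sparsification lemma (Impagliazzo et al. 2001) and padding with unused variables.

**Hypothesis (rETH)** *There is $\gamma\in(0,1)$ such that no randomized algorithm with error probability at most $1/3$ decides, in time $O(2^{\gamma\nu})$, the satisfiability of 3-CNF formulas with $\nu$ variables and at most $\nu$ clauses.*

We also need a standard estimate for integer partitions.

**Lemma 1** *Let $C$ be a finite non-empty set of positive integers, $H=\sum_{c\in C}1/c$, and $M\ge1$. At most $\exp(3\sqrt{MH})$ multisets of pairs $(c,b)\in C\times\mathbb Z_{>0}$ satisfy $\sum cb\le M$.*

*Proof* For any $x>0$, their number is at most $e^{xM}\prod_{c,b}(1-e^{-xcb})^{-1}$. For each $c$,
$$-\sum_{b\ge1}\ln(1-e^{-xcb})=\sum_{j\ge1}\frac1{j(e^{xcj}-1)}\le\frac2{xc}.$$
The number is thus at most $\exp(xM+2H/x)$. Take $x=\sqrt{H/M}$. □

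## 4 Lower Bounds for Sampling

We first describe LINKS, which does not depend on the null model. In Sect. 4.2 we turn its output into datasets for each model.

### 4.1 LINKS

The input is a *block system*. It consists of $k\ge1$ partitions of $[n]$ into blocks, with a *quota* $q(B)\in\{0,\dots,|B|\}$ for each block $B$ of each partition. The quotas of every partition have the same total. A *solution* is a vector $a\in\{0,1\}^n$ with $\sum_{i\in B}a_i=q(B)$ for all blocks.

**Lemma 2** *A Boolean circuit of fan-in two can be turned in polynomial time into a block system with $k=O(1)$ and with $n$ linear in the number of gates and inputs. The inputs are among the variables, and restriction to them is a bijection from solutions to satisfying assignments.*

*Proof* At a constant-factor cost in size, assume that all gates are NAND gates and that the fan-out is bounded. Use one variable for each input and each gate. For a gate $z=\mathrm{NAND}(x,y)$, add four variables and the equations
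$$d_{00}+d_{01}+d_{10}+d_{11}=1,\quad d_{00}+d_{01}+x=1,\quad d_{00}+d_{10}+y=1,\quad d_{11}+z=1.$$
They hold exactly when $d_{xy}$ is the only new variable equal to one and $z$ is correct. Add an equation setting the output to one.

Each equation shares variables with $O(1)$ others. Greedy coloring splits the equations into $O(1)$ classes, each made of equations on disjoint variables.

Let $h$ be the number of variables so far, and add a complement for each. The first partition consists of the $h$ complementary pairs, with quota one. A class of $j\le h$ equations gives another partition. Each of its equations is a block of quota one, and the remaining variables, which include all complements, form a block of quota $h-j$. This last constraint follows from the others. □

The output of LINKS is a *pairing instance*: a set of $r$ distinct positive integers, the *targets*, and a multiset of $2r$ positive integers, the *parts*. A *pairing* assigns to each target an unordered pair of integers summing to it, so that the pairs together form the multiset of parts. Equal parts are not distinguished.

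**Theorem 1** *From a block system with $n\ge2$ variables and $k$ partitions, one can compute in polynomial time a pairing instance whose pairings are in bijection with the solutions. The bijection is computable in polynomial time. For an integer $R$ with $r\le R=O(kn\log n)$, all parts lie in $(9R,11R)$ and all targets in $(19R,21R)$.*

Each variable becomes a chain of links running through $O(k\log n)$ layers. The chain can be laid in two ways, one for each truth value. The difficulty is that the numbers are dense in their range, so many unintended sums could let a link jump between chains. We will show that no complete pairing contains such a jump.

**The schedule** Let $W=2^w$ be the least power of two greater than $2n$. A *schedule* has layers $0,\dots,L$. Layer $s$ has an injective *position* map $p_s:[n]\to\{0,\dots,W-1\}$ and a *label* map $\lambda_s:[n]\to\{-1,0,1\}$. *Step* $s$ goes from layer $s-1$ to layer $s$.

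**Lemma 3** *One can compute in polynomial time a schedule with odd $L=O(k\log n)$, in which each partition has its own step in $\{2,\dots,L-1\}$, called its* test*, and the following hold.*

1. *If step $s$ is not a test, then $p_s-p_{s-1}=\delta_s\lambda_{s-1}$ for some integer $\delta_s$.*
2. *If step $s$ is a test or $s\in\{1,L\}$, then $\lambda_{s-1}=\lambda_s=0$.*
3. *If step $s$ tests a partition, and $c(i)\in[n]$ is the index of the block containing $i$, then $p_s=p_{s-1}+c$. Moreover, $c(i)<c(j)$ implies $p_{s-1}(i)<p_{s-1}(j)$.*
4. *If step $s$ is a test, then $s+2w<L$, steps $s+1,\dots,s+2w$ are not tests, and*
$$p_s(i)^2=\sum_{u=1}^{2w}2^{u-1}\lambda_{s+u}(i)\qquad\text{for all } i.$$

*Proof* We use the routing theorem of Beneš (1964); see also Waksman (1968). Every permutation of $\{0,\dots,2^w-1\}$ is a composition of $2w-1$ permutations, each of which can alter only one designated binary digit. The factors can be found in time polynomial in $2^w$.

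Start with two layers having positions $p(i)=i$ and zero labels. For each partition, do the following.

Choose a permutation that takes the current positions to $1,\dots,n$, listing the variables by increasing block index. Append two layers for each of its factors. The first keeps the positions, and labels each variable with the change ($-1$, $0$, or $1$) that the factor makes to its designated digit. The second has the new positions and zero labels. These steps satisfy property 1, with $\delta_s$ equal to zero and to a power of two, respectively.

Next append the test layer, with positions increased by $c$ and zero labels. The new positions are distinct, because $c$ is non-decreasing along the old ones, and they are at most $2n<W$. Then append $2w$ layers that keep these positions and have the binary digits of their squares as labels.

After the last partition, append two or three layers with unchanged positions and zero labels, so that $L$ is odd. □

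**Nodes and connectors** We first define the parts and targets as vectors in $\mathbb Z^5$. Put $e_0=e_L=0$ and $e_1=1$. For $1<s<L$, put $e_s=-e_{s-1}$ if step $s$ is a test, and $e_s=e_{s-1}$ otherwise. Let $\mu_s$ be $1$ for even $s$ and $3$ for odd $s$. The *nodes* of layer $s$ are the vectors
$$v_s(i,b)=\bigl(s\bmod2,\ \mu_ss,\ \mu_s\lambda_s(i),\ p_s(i),\ e_sb\bigr),\qquad i\in[n],\ b\in\{0,1\}.$$
They form a set $V_s$. Each variable has one node in $V_0$, one in $V_L$, and two in every other layer. Different layers are disjoint.

A *connector* is a difference between an odd-layer node and an even-layer node of the form
$$f_s(i,b)=(-1)^{s+1}\bigl(v_s(i,b)-v_{s-1}(i,b)\bigr).$$
For $a\in\{0,1\}^n$, let $F_s(a)$ be the multiset of the $n$ connectors $f_s(i,(a_i+s)\bmod2)$, $i\in[n]$.

**Fact 1** *If step $s$ is a test, then $F_s(a)=F_s(a')$ exactly when $a$ and $a'$ have equal sums on every block of the tested partition. For every other step, $F_s(a)$ depends only on $\sum_ia_i$.*

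Indeed, the first two coordinates of a connector depend only on $s$. At a test, the other three are $(0,c(i),2e_sb)$, up to a common sign. At steps $1$ and $L$ they are $(0,0,\pm b)$. At all remaining steps the connector does not depend on $b$.

Set $F_s=F_s(a^{(s)})$, where $a^{(s)}$ is any vector meeting the quotas of the partition tested at step $s$. If step $s$ is not a test, use the first partition. By Fact 1,
$$a\text{ is a solution}\iff F_s(a)=F_s\text{ for all }s.\tag{1}$$

The *targets* are the nodes of the odd layers. The *parts* are the nodes of the even layers and the connectors in $F_1,\dots,F_L$. There are $r=nL$ targets and $2r$ parts.

**From vectors to integers** The five coordinates of all these vectors are bounded in absolute value by $(M_1,\dots,M_5)=(1,3L,4,W,2)$. Put
$$R_1=1,\qquad R_{j+1}=(3M_j+1)R_j,\qquad R=R_6,\qquad \Phi(v)=\sum_{j=1}^5R_jv_j.$$
Then $r\le R=O(LW)$, and $|\Phi(v)|<R$ for every part or target $v$.

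A non-zero integer vector with $|v_j|\le3M_j$ for all $j$ has $\Phi(v)\ne0$: if $j$ is its first non-zero coordinate, then $R_{j+1}$ does not divide $\Phi(v)$. Replace each part $x$ by $10R+\Phi(x)$ and each target $z$ by $20R+\Phi(z)$. This keeps distinct vectors distinct, and it neither creates nor destroys a relation $x+y=z$. The integers lie in the required intervals, and we may continue to reason with vectors.

**The structure of pairings** By the first coordinate, each target in a pairing is the sum of one node and one connector. We call this triple a *link*. Every node is in exactly one link.

**Lemma 4** *In every pairing, a link whose connector is in $F_s$ joins a node of $V_{s-1}$ to a node of $V_s$.*

*Proof* For odd $t$, say that the connectors of $F_t$, and of $F_{t+1}$ if $t<L$, *belong to* $t$. There are $|V_t|$ of them. Their second coordinates are $2t+1$ for $F_t$ and $2t-1$ for $F_{t+1}$. A target in $V_t$ has second coordinate $3t$. If its connector belongs to $t$, its other part must therefore be in $V_{t-1}$ or $V_{t+1}$, respectively, as claimed.

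We show by induction on odd $t$ that every target in $V_t$ uses a connector belonging to $t$. By the induction hypothesis, the earlier targets use all connectors of the steps before $t$. They also use all nodes of the even layers below $t-1$, since each such layer gives $n$ nodes to each adjacent step. A target in $V_t$ thus uses a node with second coordinate at least $t-1$, and so a connector with second coordinate at most $2t+1$. Connectors belonging to later layers have second coordinate at least $2t+3$. □

Each step $s$ thus has $n$ links, and each of them gives an equation
$$v_s(i',b')-v_{s-1}(i,b)=v_s(j,b'')-v_{s-1}(j,b''),\tag{2}$$
where $f_s(j,b'')$ is its connector. Breaking ties among equal connectors arbitrarily, we let $j$ range over $[n]$ once within the step. Call $i$ the *tail* of the link and $i'$ its *head*.

The map $(x,y)\mapsto3x-y$ is injective on $\{-1,0,1\}^2$. The third coordinate of (2) therefore gives
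$$\lambda_{s-1}(i)=\lambda_{s-1}(j)\qquad\text{and}\qquad\lambda_s(i')=\lambda_s(j).\tag{3}$$
The next lemma is the core of the argument.

**Lemma 5** *In every pairing, the head of each link equals its tail, and each variable has exactly one link in each step.*

*Proof* Suppose first that step $s$ is not a test. The fourth coordinate of (2), property 1, and (3) give
$$p_s(i')-p_{s-1}(i)=\delta_s\lambda_{s-1}(j)=\delta_s\lambda_{s-1}(i)=p_s(i)-p_{s-1}(i).$$
Since $p_s$ is injective, $i'=i$.

Let $x_s(i)$ and $y_s(i)$ count the links of step $s$ with tail $i$ and with head $i$, respectively. Counting nodes gives $x_1\equiv1$, and $x_{s+1}=2-y_s$ for $s<L$. We have just shown that $y_s=x_s$ outside the tests. By induction on $s$, it suffices to consider a test $s$ with $x_s\equiv1$ and prove that its heads equal its tails.

Put $\Delta=y_s-1$. The next $2w$ steps are not tests, so
$$y_{s+u}-1=(-1)^u\Delta\qquad\text{for }1\le u\le2w.$$
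Summing the second equation in (3) over the links of step $s+u$ gives
$$\sum_iy_{s+u}(i)\lambda_{s+u}(i)=\sum_j\lambda_{s+u}(j).$$
Hence $\sum_i\Delta(i)\lambda_{s+u}(i)=0$. Multiply by $2^{u-1}$ and sum over $u$. By property 4,
$$\sum_iy_s(i)\,p_s(i)^2=\sum_ip_s(i)^2.\tag{4}$$

Write $p=p_{s-1}$. Let $j(i)$ be the connector index of the unique link of step $s$ with tail $i$, so that $i\mapsto j(i)$ is a permutation of $[n]$. By (2) and property 3, the head of this link has position $p(i)+c(j(i))$. Thus (4) reads
$$\sum_i\bigl(p(i)+c(j(i))\bigr)^2=\sum_i\bigl(p(i)+c(i)\bigr)^2.$$
After expanding and cancelling, we obtain
$$\sum_ip(i)\,c(j(i))=\sum_ip(i)\,c(i).$$

The numbers $p(i)$ are distinct, and $c$ is non-decreasing along them. Among all rearrangements of the values of $c$, the non-decreasing one is the unique maximizer of this sum, because exchanging an inverted pair increases the sum strictly. Hence $c(j(i))=c(i)$ for all $i$. The link with tail $i$ has its head at position $p_s(i)$, so its head is $i$. □

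*Proof (of Thm. 1)* Given a solution $a$, link $v_{s-1}(i,b)$ to $v_s(i,b)$ for every $i$ and $s$, with $b=(a_i+s)\bmod2$. This uses each node once. By (1) it uses exactly the available connectors, so it is a pairing. The links of step $1$ determine $a$.

Conversely, take any pairing. The fifth coordinate of (2) is
$$e_sb'-e_{s-1}b=(e_s-e_{s-1})b''.$$
At a test this says $b+b'=2b''$, so $b=b'$. At every other step with $1<s<L$, it says $b=b'$ directly. At steps $1$ and $L$, one of the two nodes does not depend on its bit, and we may take $b=b'$.

By Lemma 5, variable $i$ thus has a single bit $b_s(i)$ at step $s$. Its two nodes in an inner layer are each used once, so $b_{s+1}(i)=1-b_s(i)$. Hence $b_s(i)=(a_i+s)\bmod2$ for a unique vector $a$. The connectors used at step $s$ are then $F_s(a)$, and $a$ is a solution by (1). □

For $k=O(1)$, the numbers produced by LINKS have total $O(n^2\log^2n)$. Given $n$ and $k$, they also determine the solution set, since solutions are read from layers $0$ and $1$, whose numbers depend only on $n$ and $k$. Among encodings with this property, the total is optimal.

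**Proposition 1** *Let $n$ be even. Suppose that each block system with $n$ variables and one partition is encoded by a pairing instance whose numbers have total at most $N$, and that the instance determines the solution set. Then $N=\Omega(n^2\log^2n)$.*

*Proof* There are $2^{\Omega(n\log n)}$ partitions of $[n]$ into pairs. With quotas one they have distinct solution sets, since two variables are paired exactly when they differ in every solution. Lemma 1 with $C=\{1\}$ bounds the number of instances by $\exp(6\sqrt N)$. □

In 3-Partition one is given $3r$ integers in $(B/4,B/2)$ with total $N=rB$, and must decide whether they split into triples of sum $B$.

**Corollary 1** *Under rETH, there is $c>0$ such that 3-Partition has no algorithm with time $O(2^{c\sqrt N/\log N})$.*

*Proof* Apply Lemma 2 and Thm. 1 to a formula with $\nu$ variables and at most $\nu$ clauses. If the parts and the targets have different totals, the formula is unsatisfiable. Otherwise, let $B=35R$, and take the parts together with the numbers $B-z$ for all targets $z$. All lie in $(B/4,B/2)$.

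Three parts sum to less than $B$. Each of the $r$ triples therefore needs a number $B-z$, and so has exactly one. Thus the triples exist exactly when a pairing does. Since $N=O(\nu^2\log^2\nu)$, we have $\sqrt N/\log N=O(\nu)$, and a small enough $c$ would contradict rETH. □

### 4.2 Hard datasets for the null models

A sampler starts with one element of the null set, so we need a known pairing that is of no help in finding others. Let $\varphi$ be a 3-CNF formula with $\nu$ variables, at most $\nu$ clauses, and $\#\varphi$ satisfying assignments. Consider the circuit of size $O(\nu)$ on inputs $g,x,y\in\{0,1\}^\nu$ that accepts when
$$\bigl(g=1^\nu\text{ and }x=y=0^\nu\bigr)\quad\text{or}\quad\bigl(g=0^\nu\text{ and }\varphi(x)\bigr).$$
Lemma 2 and Thm. 1 give an instance with $n=O(\nu)$, with $r\le R=O(\nu\log\nu)$, and with
$$J=1+2^\nu\,\#\varphi$$
pairings. We can compute the one with $g=1^\nu$, which we call *planted*.

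Color *red* the nodes $v_u(i,0)$ for which $u\ge2$ is even and $i$ is one of the $\nu$ inputs in $g$. Color *blue* the connectors of the odd steps. Equal parts have equal colors, since a connector determines its step.

A red node $v_u(i,0)$ is used in the odd step $u+1$ if $a_i=1$, and in the even step $u$ otherwise. So the planted pairing has $\kappa=\nu(L-1)/2$ red–blue pairs, and every other pairing has none. Since $r=nL$, we have $\kappa\ge\theta_0r$ for an absolute constant $\theta_0>0$.

Fix two items $\alpha,\beta$, and let $S=\langle\{\alpha\},\{\beta\}\rangle$. For each model we build, in polynomial time, a dataset $\mathcal D$ with one transaction per target and with these properties.

- **(P1)** Its size is $N=O(\nu^2\log^2\nu)$, and $\sigma_{\mathcal D}(S)=\kappa\ge\theta_0|\mathcal D|$.
- **(P2)** Each dataset in $\mathcal Z$ induces a pairing, computable in polynomial time. All pairings are induced by equally many datasets.
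- **(P3)** $1/(2J)\le\mathsf p_{\mathcal D}(S)\le1/J$.

#### 4.2.1 Null model #2: parts as itemset lengths

We begin with a small example. The parts $1,\dots,6$ and the targets $6,7,8$ have the two pairings
$$(\{1,5\},\{3,4\},\{2,6\})\qquad\text{and}\qquad(\{2,4\},\{1,6\},\{3,5\}).\tag{5}$$
Replacing each part $x$ by the itemset $[x]$ gives two datasets in the same null set. The procedure of Jenkins et al. (2022, Sect. 4.2.2) exchanges only itemsets of equal length between transactions. It never produces the second dataset from the first, so their Corollary 2 fails for the null set as defined. The procedure stays in the smaller set where each transaction keeps its multiset of itemset lengths. Our lower bound does not apply to that set.

For the hard dataset, choose an itemset $A_x$ of length $x$ for each distinct part $x$. It contains both $\alpha$ and $\beta$ if $x$ is colored, and neither otherwise. A target with planted pair $\{x,y\}$ becomes the transaction $\langle A_x,A_y\rangle$.

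**Lemma 6** *This dataset satisfies (P1)–(P3) under null model #2.*

*Proof* Its size is the sum of the targets, at most $21Rr$. A dataset in $\mathcal Z$ amounts to a pairing together with an order for each pair. The two parts in a pair are different, so every pairing gives $2^r$ datasets. A transaction contains $S$ exactly when both of its parts are colored, that is, when its pair is red–blue. The support of $S$ is thus $\kappa$ for the planted pairing and zero for the others, and $\mathsf p_{\mathcal D}(S)=1/J$. □

#### 4.2.2 Null model #3: parts as multi-supports

In (5), now replace each part $x$ by $x$ copies of the itemset $\{x\}$. The two datasets lie in the same null set, with all supports equal to one. Exchanging single occurrences between different transactions preserves these supports only if both itemsets have multi-support one, and only one itemset does. The swap chain is therefore reducible. Lemmas 4 and 5 of Jenkins et al. (2022), and the conjecture in their footnote 6, do not hold in general.

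For the hard dataset, give each of the $2r$ parts its own itemset, treating equal parts separately. The itemset consists of a private item, together with $\alpha$ if the part is red, or $\beta$ if it is blue. Suppose the planted pair of a target has node $x$ and connector $y$. Its transaction consists of $x$ copies of the node's itemset, followed by $y$ copies of the connector's itemset.

**Lemma 7** *This dataset satisfies (P1)–(P3) under null model #3 and under its ordered variant.*

*Proof* The transaction lengths are distinct, so the two variants coincide. The size is at most $42Rr$, and exactly the $\kappa$ red–blue transactions contain $S$.

Every itemset has support one. In any dataset of $\mathcal Z$, the transaction of length $z$ therefore holds all copies of some itemsets whose multi-supports sum to $z$. By the intervals in Thm. 1, there are exactly two such itemsets. So the dataset induces a pairing.

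To obtain a dataset from a pairing, we assign the itemsets of equal parts to their transactions, and then interleave the two itemsets in each transaction. If the part $x$ has multiplicity $n_x$, the number of ways is
$$\Bigl(\prod_xn_x!\Bigr)\frac{\prod_zz!}{\prod_x(x!)^{n_x}},$$
where $x$ ranges over distinct parts and $z$ over targets. This number is the same for all pairings.

Outside the planted pairing, $S$ has support zero. Within it, a red–blue transaction misses $S$ in only one of its $\binom{x+y}x\ge2^{9R}$ interleavings. Given the planted pairing, the support thus equals $\kappa$ with probability at least $1-r2^{-9R}\ge1/2$. This proves (P3). □

#### 4.2.3 The lower bound

**Theorem 2** *Assume rETH. There are constants $c,\theta_0>0$ such that, with $T(N)=2^{c\sqrt N/\log N}$, the following hold for null model #2, for null model #3, and for its ordered variant.*

1. *No sampler with expected time $O(T(N))$ has error at most $1-1/T(N)$ on all sufficiently large datasets.*
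2. *No algorithm with time $O(T(N))$ and error probability at most $1/3$ distinguishes $\mathsf p_{\mathcal D}(S)\ge1/2$ from $\mathsf p_{\mathcal D}(S)\le1/T(N)$. This holds even for $S=\langle\{\alpha\},\{\beta\}\rangle$ and $\sigma_{\mathcal D}(S)\ge\theta_0|\mathcal D|$.*

*For model #2 one may require all transactions to have length two. For model #3 one may require all occurring itemsets to have support one and length at most two.*

*Proof* Build $\mathcal D$ from $\varphi$, and assume that $\nu$ is large. By (P1), $\sqrt N/\log N=O(\nu)$. Choose $c$ so that $T=T(N)\le2^{\gamma\nu/3}$.

For the first claim, let $E$ be the set of datasets in $\mathcal Z$ that induce a pairing other than the planted one. Membership in $E$ can be checked in polynomial time. If $\varphi$ is unsatisfiable, $E$ is empty. Otherwise, by (P2), $E$ has null probability at least $1-2^{-\nu}$. The sampler then lands in $E$ with probability at least
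$$1/T-2^{-\nu}\ge1/(2T).$$

Run the sampler $\lceil4T\rceil$ times, and declare $\varphi$ satisfiable if some output is in $E$. The expected time is at most $T^2\nu^{O(1)}$. Abort after ten times this bound. The error probability is at most $e^{-2}+1/10<1/3$, and the time is $O(2^{\gamma\nu})$, contradicting rETH.

For the second claim, (P3) gives $\mathsf p_{\mathcal D}(S)\ge1/2$ if $\varphi$ is unsatisfiable, and $\mathsf p_{\mathcal D}(S)\le2^{-\nu}\le1/T$ otherwise. Distinguishing these cases again contradicts rETH. □

The first reduction has one-sided error. It also shows, without rETH, that a polynomial-time sampler with any fixed error below one for either model would imply $\mathrm{NP}=\mathrm{RP}$.

## 5 Nearly Optimal Exact Samplers

We now show that Thm. 2 cannot be strengthened by more than logarithmic factors in the exponent.

**Theorem 3** *Null model #2 and the ordered variant of null model #3 have EUS's with expected time $2^{O(\sqrt N)}$. Null model #3 has an EUS with expected time $2^{O(\sqrt{N\log N})}$.*

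*Proof* In each case we represent the objects to be sampled as paths from a start state to an accepting state in a directed acyclic graph with integer arc multiplicities. Dynamic programming counts the completions from every state. Choosing each arc with probability proportional to its multiplicity times its number of completions gives a uniform path. All counts have polynomially many bits, so with fair random bits the expected time is polynomial in $N$ and the number of states.

*Model #2.* The *shape* of a dataset lists the lengths of the itemsets in its $m$ slots. Every feasible shape comes from the same number of datasets. A uniform one among them is obtained by shuffling the itemset occurrences of each length among the slots of that length, as in Jenkins et al. (2022). It remains to sample a uniform shape.

Fill the slots in order. A state records the current slot, the item-length still needed by the current transaction, and the multiset of unused itemset lengths. An arc chooses one of the distinct unused lengths. The needed item-length must stay non-negative and be zero when a transaction ends. By Lemma 1 with $C=\{1\}$, there are $2^{O(\sqrt N)}$ states.

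*Model #3, ordered.* We solve a more general problem. There are rows of lengths $\ell_i$ and positive integer weights $c_i$, with $\sum_ic_i\ell_i=m$. A *filling* places an itemset in each slot. It is *valid* if all supports and multi-supports are correct when row $i$ is counted $c_i$ times.

Process the itemsets one at a time. For the current itemset, visit each row that still has empty slots, and choose which of them receive the itemset. Describe such a row by the pair $(c,b)$ of its weight and its number of empty slots. A state records

- the current itemset and its remaining multi-support and support;
- the multiset of pairs of the visited rows that are not full;
- the multiset of pairs of the unvisited rows that are not full.

Always visit an unvisited row with the lexicographically least pair, breaking ties by row index. Filling $j$ of its slots is an arc of multiplicity $\binom bj$. It lowers the remaining multi-support by $cj$ and, if $j>0$, the remaining support by $c$. Both counters must stay non-negative, and be zero when the itemset is finished. After the last itemset all rows are full, because the multi-supports sum to $m$.

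Paths, counted with multiplicity, correspond bijectively to valid fillings. By Lemma 1 there are at most $m^{O(1)}\exp(6\sqrt{mH})$ states, where $H$ is the sum of the reciprocals of the distinct weights. The ordered variant has all weights equal to one, so $H=1$.

*Model #3, unordered.* Let $G$ be the group of length-preserving permutations of the transactions. It acts on the ordered null set, and we need a uniform orbit. Following Dixon and Wilf (1983), consider the pairs $(g,\mathcal D')$ in which $g\in G$ fixes $\mathcal D'$. Each orbit contributes exactly $|G|$ pairs, so a uniform pair yields a uniform orbit.

The datasets fixed by $g$ are the valid fillings with one row per cycle of $g$, weighted by the cycle length. We can count and sample them as above, with $H\le1+\ln m$.

The *type* of $g$ lists the numbers $a_{c,\ell}$ of its cycles of length $c$ on transactions of length $\ell$. As $\sum c\ell\,a_{c,\ell}=m$, Lemma 1 gives $2^{O(\sqrt{m\log m})}$ types. Each type has
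$$\frac{|G|}{\prod_{c,\ell}c^{a_{c,\ell}}\,a_{c,\ell}!}$$
elements. These are conjugate in $G$, so they fix equally many datasets in each orbit.

Choose a type with probability proportional to its number of elements times the number of datasets fixed by one representative. Output a uniform dataset fixed by that representative. Its orbit is distributed as for a uniform pair, and the expected time is $2^{O(\sqrt{N\log N})}$. □

## 6 Conclusion

Null model #1 can be sampled exactly in linear time. Under rETH, also fixing item-lengths or itemset supports raises the worst-case cost to $\exp(\sqrt N)$, up to logarithmic factors in the exponent. At this precision, exact sampling, sampling with error close to one, and roughly estimating a single $p$-value all cost the same.

A factor $\log N$ remains between the upper and lower exponents, or $\log^{3/2}N$ for unordered datasets in model #3. By Prop. 1, a smaller pairing instance that still determines the solution set cannot close this gap. Our bounds concern worst-case inputs, and they leave room for fast samplers on restricted classes of datasets.
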